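# Grouped EP-GIG Priors and a Gap in Rates between the Mode and the Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

The grouped EP-GIG priors of Zhang, Wang, Liu and Jordan define both a penalized estimator, the posterior mode, and a full posterior distribution. We ask how accurate the two can be at the same time. Consider Gaussian linear regression with known variance and $g$ groups of size $d$, at most $s$ of them nonzero. For orthonormal designs the optimal squared error has order $s\{d+\log(g/s)\}$. We prove that the global mode and the posterior cannot both reach this order when $d$ and $g/s$ tend to infinity. This holds for every block-normalized design and every bounded symmetric unimodal prior with independent groups. If the posterior reaches this order, the mode has worst-case risk at least $(1-o(1))sd\log(g/s)$, the order obtained by ignoring the groups. If the mode reaches it and $d\ge\log(g/s)$, the squared posterior radius has order at least $gd$. For orthonormal designs, explicit EP-GIG priors attain the first bound with its constant. For large enough groups, the EM algorithm for one of these priors has the optimal rate although the mode does not.

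**Keywords:** group sparsity, scale mixtures of exponential power distributions, MAP estimation, posterior contraction, lower bounds, EM algorithms.

## 1. Introduction

We study regression problems in which the coefficient vector $b\in\mathbb R^p$ consists of $g$ groups $b_1,\dots,b_g\in\mathbb R^d$, at most $s$ of which are nonzero. A standard estimator solves

$$
\min_b\Big\{\tfrac12\|y-Xb\|^2+\sum_{l=1}^gP_l(b_l)\Big\}. \tag{1}
$$

Write $L=\log(g/s)$. For well-conditioned designs, using the groups lowers the optimal squared error from order $sdL$ to order $s(d+L)$ (Huang and Zhang, 2010; Lounici et al., 2011).

If $e^{-P_l}$ is proportional to a prior density, the solution of (1) is the maximum *a posteriori* (MAP) estimate. Zhang et al. (2012) built such priors by mixing an exponential power (EP) law over a generalized inverse Gaussian (GIG) scale that is shared within each group. They computed estimates by EM and noted that fully Bayesian inference is an alternative. The natural strengthening of their framework would be a prior that realizes the gain from grouping in both uses.

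For the Laplace prior, the tuning that suits the mode gives a poor posterior (Castillo et al., 2015, Theorem 7). Bhattacharya et al. (2016) proved related negative results. Other priors do better. Ročková (2018) obtained optimal or nearly optimal rates for both the mode and the posterior of the spike-and-slab lasso in the normal means model. Song (2020) obtained nearly sharp contraction constants for polynomial tails, and pointed out that the two peaks of such a posterior have very different widths. For groups, Bai et al. (2022) studied the mode and the posterior of the spike-and-slab group lasso. Bai (arXiv:2007.07021) reports a common rate for a MAP estimator and the posterior in generalized linear models.

Lower bounds for (1) have also been studied. Bellec (2018) treats arbitrary designs with convex penalties. Zhang et al. (2017) allow nonconvex penalties, but consider local minima on specially constructed designs.

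We show that, once the group size grows, the two uses of a prior conflict at the level of rates. Throughout, the noise variance is known and the groups are independent under the prior. Our results are the following.

1. Theorem 1 is a finite-sample inequality between the risk of the global mode and the posterior radius. It covers all block-normalized designs and all bounded symmetric unimodal priors, with constants free of the group size. Corollary 2 deduces the gap in rates.
2. Theorem 4 shows that, for orthonormal designs and growing groups, EP-GIG priors attain the resulting trade-off with the exact leading constant.
3. Theorem 5 treats the two settings that Zhang et al. (2012) proposed for closed-form grouped E-steps. For orders $q\le2$, their loss is polynomial rather than logarithmic.
4. Theorem 6 considers one optimal prior and orthonormal designs. It finds the group size above which EM, started from least squares, has the optimal rate.

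Section 2 fixes the setting. Section 3 gives the lower bound, Section 4 treats EP-GIG priors, and Section 5 treats the EM algorithm. Section 6 concludes, and Appendix A contains the proofs.

## 2. Preliminaries

We observe $y=Xb^*+w$ with $w\sim N(0,I_n)$. The design $X=[X_1,\dots,X_g]$ has blocks of size $n\times d$, and $p=gd$. We assume only that it is *block-normalized*, meaning $X_l^TX_l\preceq I_d$ for all $l$. It is *orthonormal* if $X^TX=I_p$. The set of vectors with at most $s$ nonzero groups is $\Theta_s$, where $1\le s\le g/4$.

The Euclidean norm is $\|\cdot\|$. For $u\in\mathbb R^d$ we put $|u|_q=d^{-1/q}\|u\|_q$, so that $|u|_q\le\|u\|/\sqrt d$ when $q\le2$. Positive constants $c,C$ depend only on $q$ and may change from line to line.

### 2.1 Grouped EP-GIG Priors

In the grouped hierarchy of Zhang et al. (2012, Section 4.2), each group has a scale $\eta$ with density proportional to $\eta^{\gamma-1}e^{-(\alpha\eta+\beta/\eta)/2}$. Given $\eta$, the coordinates of the group are independent with density proportional to $e^{-|x|^q/(2\eta)}$. For $\alpha,\beta>0$ the marginal density of a group is

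$$
\pi_l(u)\propto(\beta+\|u\|_q^q)^{\nu/2}K_\nu\Big(\sqrt{\alpha(\beta+\|u\|_q^q)}\Big),\qquad \nu=\gamma-d/q. \tag{2}
$$

For $\alpha=0$ and $\gamma<0$ it is the generalized $t$ density, proportional to $(\beta+\|u\|_q^q)^\nu$.

### 2.2 Unimodal Priors

We call a prior *unimodal* if its density is $\prod_l\pi_l(b_l)$, the factors are bounded and upper semicontinuous, and one of the following holds.

- **(U1)** Each $\pi_l$ is even and has convex superlevel sets. In this case we put $\bar q=1$.
- **(U2)** Each $\pi_l$ is a nonincreasing function of $\|\cdot\|_q$ for a fixed $q\in(0,1)$. In this case we put $\bar q=q$.

The factors may differ, and may depend on $X$, $s$, $g$ and $d$. The class contains all bounded grouped EP-GIG densities of every order $q$, and their analogues with any other mixing law. It also contains products of symmetric log-concave densities, and the spike-and-slab group lasso with a fixed mixing weight.

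Put $P_l=\log\{\pi_l(0)/\pi_l\}\ge0$ and $P(b)=\sum_lP_l(b_l)$. The *mode* $\hat b$ is any measurable choice of a global minimizer of (1). With $\Pi(\cdot\mid y)$ denoting the posterior, define

$$
\mathrm{Risk}=\sup_{b^*\in\Theta_s}E\|\hat b-b^*\|^2,\qquad
\mathrm{PRisk}=\sup_{b^*\in\Theta_s}E\int\|b-b^*\|^2\,\Pi(\mathrm db\mid y),
$$

$$
\mathrm{Rad}=\inf\Big\{r^2:\ \Pi(\|b-b^\circ\|\le r\mid y)\ge\tfrac12\text{ for some }y\in\mathbb R^n\text{ and }b^\circ\in\Theta_s\Big\}.
$$

The squared radius $\mathrm{Rad}$ uses the most favorable data and center. A lower bound on it therefore limits posterior contraction in the usual sense. Markov's inequality gives $\mathrm{Rad}\le2\,\mathrm{PRisk}$.

## 3. A Lower Bound for Every Design

A concentrated posterior requires a tall peak of the prior at the origin. In dimension $d$, the logarithm of its height is about $d$ times the logarithm of its inverse width. The mode pays this amount for every group that it selects. The following theorem turns this into a risk bound, however the groups are correlated.

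**Theorem 1.** *Let the design be block-normalized and the prior unimodal. Put*

$$
\ell=\log\frac{p}{40(\mathrm{Rad}+d)}.
$$

*If $\ell>0$, then*

$$
\mathrm{Risk}\ \ge\ s(d+2)\,\ell\,\big(1-C\ell^{-\bar q/6}\big).
$$

No relation between $n$, $d$ and $g/s$ is needed.

**Corollary 2.** *In the setting of Theorem 1, let $d\to\infty$ and $g/s\to\infty$ with $\bar q$ fixed.*

1. *If $\mathrm{Rad}\le p(s/g)^{\theta-o(1)}$ for a fixed $\theta\in(0,1]$, then $\mathrm{Risk}\ge(\theta-o(1))sdL$.*
2. *If $\mathrm{Rad}=O(s(d+L))$, then $\mathrm{Risk}\ge(1-o(1))sdL$.*
3. *If $\mathrm{Risk}=O(s(d+L))$, then $\mathrm{Rad}\ge p(s/g)^{o(1)}$. If also $L=O(d)$, then $\liminf\mathrm{Rad}/p>0$.*

In part 2 the mode misses the order $s(d+L)$ by a factor of order at least $\min(d,L)$, which is the whole gain from grouping. In the last case of part 3, the squared posterior radius is at least of the order that a flat prior gives on an orthonormal design.

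Zhang et al. (2012) chose hyperparameters by cross validation. For orthonormal designs, choosing them from the data does not avoid the bound.

**Proposition 3.** *Let the design be orthonormal and $g/s\to\infty$. Fix $q\in(0,2]$ and $0<\theta'<\theta\le1$. Let $b^*$ have $s$ nonzero groups, all of whose entries equal $\sqrt{\theta'L}$. With probability tending to one, the implication*

$$
\Pi\big(\|b-b^*\|^2\le p(s/g)^\theta\mid y\big)\ge\tfrac12
\quad\Longrightarrow\quad
\|\hat b-b^*\|^2\ge(\theta'-o(1))sdL
$$

*holds simultaneously for all unimodal priors whose factors are a common nonincreasing function of $\|\cdot\|_q$.*

## 4. The Trade-off for EP-GIG Priors

### 4.1 Generalized $t$ Priors Attain the Bound

The bound is attained inside the EP-GIG family by a negative index $\gamma$ that depends on the group size. For $\theta\in(0,1]$, set

$$
a=2+\frac dL,\qquad \varepsilon^2=\frac{e^{-\theta L}}{L^2},\qquad
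\alpha=0,\quad\beta=a\varepsilon^q,\quad\gamma=-\frac aq. \tag{3}
$$

**Theorem 4.** *Let the design be orthonormal, and let $d\to\infty$ and $g/s\to\infty$. Fix either $q\in(0,1]$ and $\theta\in(0,1]$, or $q\in(1,2]$ and $\theta=1$. The prior (3) satisfies*

$$
\mathrm{PRisk}=O\big(s(d+L)+p(s/g)^\theta\big),\qquad \mathrm{Risk}=(\theta+o(1))sdL.
$$

Thus the constants in parts 1 and 2 of Corollary 2 are exact. At a given exponent $\theta$, no other unimodal prior or block-normalized design improves the leading term of the risk.

### 4.2 Priors with Closed-Form E-steps

To avoid evaluating Bessel functions, Zhang et al. (2012) proposed $\gamma=d/q\pm1/2$. These choices are far from the trade-off above.

**Theorem 5.** *Let the design be block-normalized and $d\ge2$. Use the prior (2) with $q\in(0,2]$, $\gamma=d/q\pm1/2$ and any $\alpha,\beta>0$. If $p/(\mathrm{Rad}+d)\ge C$, then*

$$
\mathrm{Risk}\ \ge\ c\,sd\Big(\frac p{\mathrm{Rad}+d}\Big)^{q/(4-q)}.
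$$

Suppose, for example, that $d\ge L\to\infty$ and $\mathrm{Rad}=O(sd)$. Then the risk of the mode has order at least $sd(g/s)^{1/3}$ for $q=1$, and at least $p$ for $q=2$.

## 5. The EM Algorithm versus the Global Mode

For $q=2$ the EM algorithm is an iteratively re-weighted $\ell_2$ method. Take an orthonormal design and the prior (3), and hold the noise variance at one. With $z=X^Ty$, the iteration is

$$
b_l^{(k+1)}=\Big(1+\frac{d+a}{\beta+\|b_l^{(k)}\|^2}\Big)^{-1}z_l. \tag{4}
$$

**Theorem 6.** *In the setting of Theorem 4 with $q=2$ and $\theta=1$, start (4) from the least squares estimate $b^{(0)}=z$. The iterates converge. Let $\mathrm{Risk}_{\rm EM}$ be the maximum risk of their limit over $\Theta_s$, and let $c_*=2/(3-\log4)\approx1.24$.*

1. *If $\liminf d/L>c_*$, then $\mathrm{Risk}_{\rm EM}=O(sd)$.*
2. *If $\limsup d/L<c_*$, then for some $\xi>0$ we eventually have $\mathrm{Risk}_{\rm EM}\ge sd(g/s)^\xi$.*

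Above the threshold, both the posterior and the EM limit have the optimal rate. Replacing EM by an exact global optimizer would multiply the worst-case risk by a factor of order $\log(g/s)$.

## 6. Conclusions

For growing groups and $g/s\to\infty$, no unimodal prior with independent groups gives squared error of order $s(d+L)$ to both its global mode and its posterior. We have found the leading constant in the trade-off between the two, and EP-GIG priors attain it on orthonormal designs. The lower bound does not cover priors that couple the groups through a shared random hyperparameter, including an unknown noise variance. By Theorem 6, it cannot be extended to all stationary points of (1).

## Appendix A. Proofs

### A.1 Mathematical Preliminaries

The first three lemmas are known.

**Lemma 7** (Talagrand, 1996). *Any law $\mu$ on $\mathbb R^n$ can be coupled with $N(0,I_n)$ so that the mean squared distance is at most $2\,\mathrm{KL}(\mu\,\|\,N(0,I_n))$.*

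**Lemma 8** (see Karlin and Rinott, 1980). *Let $(U,V)$ have a positive smooth density on a product of open intervals, whose logarithm has nonnegative mixed second derivatives. If $f$ is bounded and coordinatewise nondecreasing, then so is $v\mapsto E[f(U)\mid V=v]$.*

**Lemma 9.** *Let $W\sim\chi^2_d$, $x>1$ and $I(x)=(x-1-\log x)/2$. Then $E[W\mathbf 1\{W>xd\}]\le xd\,e^{-dI(x)}$. For fixed $x$, $\Pr(W>xd)=e^{-d(I(x)+o(1))}$ as $d\to\infty$.*

The first assertion follows from $E[We^{(1-1/x)W/2}]=d\,x^{d/2+1}$. The second is Cramér's theorem.

We next bound the spread of the posterior. Put

$$
\Lambda_l=\sup_{\|u\|\le\sqrt d}P_l(u),\qquad Y_l=\min(\|b_l\|^2/d,1),
$$

and let $b_{-l}$ denote all groups except $b_l$.

**Lemma 10.** *Fix any $y$ and let $b$ follow the posterior.*

1. *$E[Y_l\mid b_{-l}]\ge e^{-2\Lambda_l/(d+2)}/12$.*
2. *Suppose that $E[Y_l\mid b_{-l}]\ge Q$ for at least $g-s$ groups. If $\Pi(\|b-b^\circ\|\le r\mid y)\ge1/2$ with $b^\circ\in\Theta_s$, then $r^2+d\ge0.31\,pQ$.*

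*Proof.* Given $b_{-l}$, the density of $b_l$ is proportional to $\pi_lF$, where $F(u)=\exp(\langle z,u\rangle-\|X_lu\|^2/2)$ for some $z\in\mathbb R^d$. The even part of $F(u)e^{\|u\|^2/2}$ is

$$
\cosh(\langle z,u\rangle)\exp\{(\|u\|^2-\|X_lu\|^2)/2\},
$$

which is nondecreasing along rays. Hence the spherical average of $F(u)e^{\|u\|^2/2}$ is nondecreasing in the radius.

Let $\rho\in(0,1]$ and $x=\|u\|/(\rho\sqrt d)$. Comparing this average with its value at $x=1/2$, we find a number $N>0$ such that, for all $f\ge0$,

$$
\int_{x\le1/2}f(x)F(u)\,\mathrm du\le Nd\int_0^{1/2}f(x)x^{d-1}\,\mathrm dx,
\qquad
\int_{1/2<x\le1}F(u)\,\mathrm du\ge\tfrac12Ne^{-d/2}. \tag{5}
$$

For part 1 we may assume $\Lambda_l<\infty$. Take $\rho=1$ and $x_0=\frac12e^{-\Lambda_l/(d+2)}$. On $\{x\le1\}$ we have $e^{-\Lambda_l}\le\pi_l/\pi_l(0)\le1$. By (5), the conditional probabilities satisfy

$$
\Pr(1/2<x\le1)\ge\tfrac12e^{-\Lambda_l-d/2}x_0^{-d}\Pr(x\le x_0)\ge2x_0^2\Pr(x\le x_0).
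$$

The conditional mean of $Y_l$ is therefore at least $\frac12x_0^2\Pr(x\le x_0)$. It is also at least $x_0^2\Pr(x>x_0)$. Together these give the lower bound $x_0^2/3$, which is part 1.

For part 2, $b^\circ$ vanishes on at least $g-2s\ge g/2$ of the given groups. Let $Y$ be the sum of $Y_l$ over these groups. Since $e^{-Y_l}\le1-(1-1/e)Y_l$, successive conditioning gives $Ee^{-Y}\le e^{-0.31gQ}$. On the ball we have $Y\le r^2/d$, so $\frac12e^{-r^2/d}\le e^{-0.31gQ}$. ∎

The next lemma takes the place of any eigenvalue condition on the design.

**Lemma 11.** *Let $\hat b$ and $\hat b'$ minimize (1) for the responses $y$ and $y+\delta$, and let $\Delta=\hat b'-\hat b$. Then $\|X\Delta\|\le\|\delta\|+\|\Delta\|$.*

*Proof.* Let $r$ and $r'$ be the two residual vectors, so that $r'-r=\delta-X\Delta$. Replacing group $l$ of either minimizer by that of the other cannot lower its objective. Thus

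$$
0\le P_l(\hat b'_l)-P_l(\hat b_l)-\langle r,X_l\Delta_l\rangle+\tfrac12\|\Delta_l\|^2,
$$

$$
0\le P_l(\hat b_l)-P_l(\hat b'_l)+\langle r',X_l\Delta_l\rangle+\tfrac12\|\Delta_l\|^2.
$$

Adding these and summing over $l$ gives $\|X\Delta\|^2\le\langle\delta,X\Delta\rangle+\|\Delta\|^2$, and the claim follows. ∎

A *$t$-grid* is a subset of $\mathbb R^d$ that, in some orthonormal basis, is a product of doubly infinite arithmetic progressions with steps $h_j\ge2$ satisfying $\sum_j(h_j/2)^2\le d(t^2+1)$.

**Lemma 12.** *Let $t\ge2$, $\phi\in(0,1]$ and $2\lambda/d>t^2+1$. Let $S$ be a set of $s$ groups. Suppose that for each $l\in S$ there is a $t$-grid $G_l$ whose squared distance from $\{P_l\le\lambda\}$ is at least $\phi\,d\,t^2$. Then*

$$
\mathrm{Risk}\ge\phi\,sd\,t^2\Big(1-\frac{Ct\sqrt{\log t}}{2\lambda/d-t^2-1}\Big).
$$

*Proof.* We choose the true vector to nearly minimize the expected optimal value of (1) over a grid. If the mode often paid the penalty $\lambda$, rounding would produce a better grid point. That point depends on the noise, and we control the dependence by its entropy, in the spirit of Russo and Zou (2016).

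*Step 1: the true vector.* Let $V(y)$ be the minimum in (1), so that $0\le V(y)\le\|y\|^2/2$. Let $G$ consist of the vectors $v$ with $v_l\in G_l$ for $l\in S$ and $v_l=0$ otherwise. Put $f(v)=EV(Xv+w)$, and choose $b^*\in G$ with $f(b^*)\le\inf_Gf+1$.

Let $\hat b$ be the mode for $y=Xb^*+w$, and let $m=sd$. We may assume that $E\|\hat b-b^*\|^2\le mt^2$, since otherwise the lemma holds. Define

$$
A=\{l\in S:P_l(\hat b_l)>\lambda\},\qquad \kappa=E|A|/s.
$$

The groups in $S\setminus A$ give

$$
E\|\hat b-b^*\|^2\ge\phi\,mt^2(1-\kappa). \tag{6}
$$

It remains to bound $\kappa$.

*Step 2: rounding.* Let $\hat b_A$ agree with $\hat b$ on $A$ and vanish elsewhere. In each group $l\in A$, round every coordinate of $b_l^*-\hat b_l$, in the basis of $G_l$, to one of its two neighbors in the progression. Do this independently and without bias. We obtain a random point $v=b^*-\hat b_A+\zeta\in G$ with

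$$
E[\zeta\mid w]=0,\qquad E\|X\zeta\|^2\le\kappa m(t^2+1). \tag{7}
$$

For a coordinate $j$ of a group in $A$, let $k_j=\lfloor v_j/h_j\rfloor$. For the other coordinates of the groups in $S$, let $k_j=0$. The pair $(A,k)$ determines $v$. Moreover $|k_j|\le|(b^*-\hat b)_j|/2+2$, so $\sum_jE|k_j|\le mt/2+2m$.

Comparison with the law proportional to $e^{-|i|/t}$ on $\mathbb Z$ bounds the Shannon entropy of $k_j$ by $E|k_j|/t+\log(1+2t)$. The entropy of $A$ is at most $s\log2$. Hence $H(v)\le Cm\log t$.

*Step 3: decoupling.* Given $v=v_0$, the law of $w$ has density at most $1/\Pr(v=v_0)$ relative to $N(0,I_n)$. Apply Lemma 7 for each value $v_0$. This yields $w'\sim N(0,I_n)$, independent of $v$, such that $\delta=w'-w$ satisfies

$$
E\|\delta\|^2\le2H(v)\le Cm\log t. \tag{8}
$$

Let $\hat b'$ be the mode for $y'=Xb^*+w'$, and let $\Delta=\hat b'-\hat b$. Since $\hat b'$ and $\hat b$ have the same law, $E\|\Delta\|^2\le4mt^2$. Lemma 11 then gives

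$$
E\|X\Delta\|^2\le Cmt^2. \tag{9}
$$

*Step 4: comparison.* Put $r=y-X\hat b$ and $r'=y'-X\hat b'$. Use $\hat b-\hat b_A$ as a candidate for the response $Xv+w'$, and $\hat b'$ as a candidate for $y$. This gives

$$
V(Xv+w')\le V(y)-P(\hat b_A)+\langle r,X\zeta+\delta\rangle+\tfrac12\|X\zeta+\delta\|^2,
$$

$$
V(y)\le V(y')-\langle r',\delta\rangle+\tfrac12\|\delta\|^2.
$$

Adding these and using $r'-r=\delta-X\Delta$, we obtain

$$
V(Xv+w')-V(y')\le-\lambda|A|+\langle r,X\zeta\rangle+\tfrac12\|X\zeta\|^2+\langle X\zeta+X\Delta,\delta\rangle.
$$

Since $w'$ is independent of $v$, the left side has expectation $Ef(v)-f(b^*)\ge-1$. The term $\langle r,X\zeta\rangle$ is integrable because $\|r\|\le\|y\|$, and it has mean zero by (7). By (7)–(9) and the Cauchy–Schwarz inequality,

$$
\tfrac12\kappa m\,(2\lambda/d-t^2-1)\le Cmt\sqrt{\log t}.
$$

Substituting this in (6) completes the proof. ∎

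We will use the $t$-grid $G^{(t)}=(t(2\mathbb Z+1))^d$. If $v\in G^{(t)}$ and $|u|_q\le r$, then

$$
\|v-u\|^2\ge\sum_j(t-|u_j|)_+^2\ge t^2\sum_j\{1-2\min(|u_j|/t,1)\}\ge d\,t^2\{1-2(r/t)^{\min(q,1)}\}. \tag{10}
$$

### A.2 The Proof of Theorem 1

Order the groups so that $\Lambda_1\ge\dots\ge\Lambda_g$. Lemma 10 with $Q=e^{-2\Lambda_s/(d+2)}/12$ gives

$$
\mathrm{Rad}+d>\frac p{40}e^{-2\Lambda_s/(d+2)}.
$$

Thus $\lambda:=(d+2)\ell/2<\Lambda_s$. For each $l\le s$, the set $B_l=\{P_l\le\lambda\}$ therefore omits a point $u_0$ with $\|u_0\|\le\sqrt d$.

By enlarging $C$ we may assume that $\ell$ is large. Put $T=\sqrt{2\lambda/d}\ge\sqrt\ell$ and $t=T-T^{2/3}$.

Under (U1), $B_l$ is closed, convex and symmetric. Separating it from $u_0$ gives a unit vector $e_1$ with $B_l\subset\{u:|\langle e_1,u\rangle|\le\sqrt d\}$. Complete $e_1$ to an orthonormal basis and let

$$
G_l=t\sqrt d\,(2\mathbb Z+1)e_1+2\mathbb Ze_2+\dots+2\mathbb Ze_d.
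$$

This is a $t$-grid at distance at least $(t-1)\sqrt d$ from $B_l$.

Under (U2), we have $|u_0|_q\le1$, so $B_l\subset\{u:|u|_q\le1\}$. We take $G_l=G^{(t)}$ and use (10).

In both cases Lemma 12 applies with $\phi=1-2t^{-\bar q}$. Since $T^2-t^2\ge T^{5/3}$, it gives

$$
\mathrm{Risk}\ge sdT^2(1-T^{-1/3})^2(1-2t^{-\bar q})\big(1-CT^{-2/3}\sqrt{\log T}\big)\ge sdT^2(1-CT^{-\bar q/3}).
$$

As $dT^2=(d+2)\ell$, the theorem follows. ∎

### A.3 The Proof of Corollary 2

Note that $d\le sd=ps/g$. The hypothesis of part 1 thus gives $\ell\ge(\theta-o(1))L$, and Theorem 1 applies. Part 2 is the case $\theta=1$, because $s(d+L)\le(1+L)ps/g$.

In part 3, Theorem 1 bounds $\ell$ from above by a constant multiple of $1+L/d$. This bound is $o(L)$, and it is $O(1)$ when $L=O(d)$. Both claims follow from $\mathrm{Rad}=pe^{-\ell}/40-d$. ∎

### A.4 The Proof of Proposition 3

Let $z=X^Ty$, so that the vectors $z_l-b_l^*$ are standard normal. By Markov's inequality, with probability at least $1-L^{-1/4}$, all but a fraction $L^{-1/4}$ of the nonzero groups satisfy $\|z_l-b_l^*\|^2\le d\sqrt L$. This event does not involve the prior.

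Lemma 10 holds for each fixed $y$. Any prior that satisfies the hypothesis at the observed $y$ therefore has $2\Lambda_1\ge d(\theta L-\log80)$. For large $L$, the groups just described satisfy

$$
2P_l(\hat b_l)\le\|z_l\|^2\le d\big(\sqrt{\theta'L}+L^{1/4}\big)^2<2\Lambda_1.
$$

Hence $|\hat b_l|_q\le1$ for these groups. Now apply (10) with $t=\sqrt{\theta'L}$. ∎

### A.5 The Proof of Theorem 4

The posterior and the mode separate over groups. We consider one group, drop its index, and write $z=b^*+w$ with $w\sim N(0,I_d)$. We take $d$ and $L$ large throughout.

Put $d'=d+a$ and $\varepsilon_0=(\beta/d)^{1/q}$. Then $d'/d\to1$, $d'\le2d$, $\varepsilon_0\le\varepsilon$ and $\log(1/\varepsilon_0)=(\theta/2+o(1))L$. The prior density is

$$
\pi(b)=M\varepsilon_0^a(\varepsilon_0^q+|b|_q^q)^{-d'/q},\qquad
M^{-1}=\frac{d^{d/q}\{2\Gamma(1+1/q)\}^d}{\Gamma(1+d/q)}\cdot\frac dq\,B\Big(\frac dq,\frac aq\Big).
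$$

Stirling's formula gives $|\log M|\le Cd$. The function $\varrho(u)=1+|u|_q$ satisfies

$$
\varrho(u+v)\le C\varrho(u)\varrho(v),\qquad d'\log\varrho(u)\le2\sqrt d\,\|u\|\le8d+\|u\|^2/8. \tag{11}
$$

*The posterior of an arbitrary group.* Let $m(z)=\int e^{-\|b-z\|^2/2}\pi(b)\,\mathrm db$. Integrating over $z+[-1,1]^d$ gives $m(z)\ge e^{-Cd}\varepsilon_0^a\varrho(z)^{-d'}$. By (11), for every $b$,

$$
1/m(z)\le e^{Cd}\varepsilon_0^{-a}\varrho(b)^{d'}e^{\|b-z\|^2/8}.
$$

Considering $|b|_q\le1$ and $|b|_q>1$ separately shows that $\varrho(b)^{d'}\pi(b)\le e^{Cd}(\pi(b)+1)$. Since $aL=2L+d$, it follows that

$$
\int e^{\|b-z\|^2/4}\,\Pi(\mathrm db\mid z)\le e^{Cd}\varepsilon_0^{-a}\int(\pi(b)+1)e^{-\|b-z\|^2/8}\,\mathrm db\le e^{C(d+L)}. \tag{12}
$$

By Jensen's inequality, every group contributes at most $C(d+L)$ to the posterior risk.

*The posterior of a zero group.* Now $z=w$, and (12) gives $E\int e^{\|b\|^2/8}\,\Pi(\mathrm db\mid w)\le e^{C(d+L)}$. If $r^2$ is a large enough constant multiple of $d+L$, then

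$$
E\int(\|b\|^2-r^2)_+\,\Pi(\mathrm db\mid w)\le e^{-L}.
$$

To handle $\min(\|b\|^2,r^2)$, consider the joint law of $\eta$, $(|b_j|)_j$ and $(|z_j|)_j$ when $b$ is drawn from the prior. The only interaction terms in its log density are $-|b_j|^q/(2\eta)$ and $\log\cosh(|b_j||z_j|)$. Both have nonnegative mixed derivatives. By Lemma 8, the posterior mean of $\min(\|b\|^2,r^2)$ is nondecreasing in each $|z_j|$.

For any fixed $b$, the independent variables $|b_j+w_j|$ are stochastically larger than the $|w_j|$. Averaging over the prior therefore gives

$$
E\int\min(\|b\|^2,r^2)\,\Pi(\mathrm db\mid w)\le E_\pi\min(\|b\|^2,r^2)\le E\min(Cd\eta^{2/q},r^2),
$$

where the last step is Jensen's inequality given $\eta$.

The variable $\beta/(2\eta)$ has the standard gamma law with shape $k=a/q$, whose distribution function at $x$ is at most $(ex/k)^k$. Hence

$$
\Pr(\eta^{1/q}>x)\le\min(1,C\varepsilon/x)^a\le C\varepsilon^2/x^2.
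$$

Integrating this tail bounds the last expectation by $Cd\varepsilon^2L\le d\,e^{-\theta L}$. Summing over the groups gives $\mathrm{PRisk}\le Cs(d+L)+2pe^{-\theta L}$.

*The mode of an arbitrary group.* The penalty is $P(b)=(d'/q)\log(1+|b|_q^q/\varepsilon_0^q)$. Put $\Lambda_0=d'\log(1/\varepsilon_0)=(\theta/2+o(1))dL$ and $u=z-\hat b$. Compare $\hat b$ with the candidate $z$, and use $|z|_q^q\le2(|\hat b|_q^q+|u|_q^q)$ and (11). This gives

$$
\tfrac12\|u\|^2\le P(z)-P(\hat b)\le\Lambda_0+Cd+2\sqrt d\,\|u\|.
$$

Thus $\|u\|\le\sqrt{2\Lambda_0}+C\sqrt d$, and the risk of the group is at most $(\theta+o(1))dL$, uniformly in $b^*$.

*The mode of a zero group.* Comparison with the candidate $0$ gives $\|\hat b\|\le2\|w\|$ and $P(\hat b)\le\|w\|^2/2$. By Lemma 9 and $d\to\infty$, the event $\|w\|^2>\Lambda_0$ contributes at most $d\,e^{-L}$ to the risk.

On the complementary event $P(\hat b)\le\Lambda_0/2$, and so

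$$
\omega:=\frac{d'/q}{\beta+\|\hat b\|_q^q}\ge\frac{\varepsilon_0^{-q/2}}q.
$$

The penalty is concave in $\|b\|_q^q$, so $\hat b$ also minimizes $\frac12\|w-b\|^2+\omega\|b\|_q^q$. Each coordinate therefore satisfies $\frac12\hat b_j^2+\omega|\hat b_j|^q\le|w_j||\hat b_j|$. There are two cases.

- If $q\le1$, then $|\hat b_j|\le2|w_j|$, and $\hat b_j=0$ unless $|w_j|\ge\frac12\omega^{1/(2-q)}$. This threshold is exponentially large in $L$, so the coordinate contributes at most $e^{-L}$.
- If $1<q\le2$ and $\theta=1$, then $|\hat b_j|\le(|w_j|/\omega)^{1/(q-1)}$. The coordinate contributes at most $C\varepsilon_0^{q/(q-1)}\le Ce^{-L}$.

The zero groups thus contribute at most $Cpe^{-L}=Csd$ in total, and $\mathrm{Risk}\le(\theta+o(1))sdL$. The reverse inequality follows from Corollary 2 and $\mathrm{Rad}\le2\,\mathrm{PRisk}$. ∎

### A.6 The Proof of Theorem 5

Since $K_{\pm1/2}(x)=\sqrt{\pi/(2x)}\,e^{-x}$, the density (2) is proportional to

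$$
\tilde\pi(u)=(\beta+\|u\|_q^q)^{-\iota/2}e^{-\psi(|u|_q)},\qquad
\psi(r)=\sqrt{\alpha(\beta+d\,r^q)}-\sqrt{\alpha\beta},
$$

with $\iota\in\{0,1\}$. The function $\psi(r)/r^{q/2}$ is nondecreasing. Define $\rho_0$ by $\psi(\rho_0)=d$, and let $\rho=\min(\rho_0,1)$.

*The posterior.* Put $x=\|u\|/(\rho\sqrt d)$ and $M=(\beta+d\rho^q)^{-\iota/2}$. For $x\le1$ we have $\|u\|^q\le\|u\|_q^q\le d\rho^q$, and hence

$$
Me^{-d}\le\tilde\pi(u)\le M\big(d\rho^q/\|u\|^q\big)^{1/2}\le M\sqrt d/x.
$$

By (5), for $x_0\le1/2$ the conditional posterior of any group satisfies

$$
\frac{\Pr(x\le x_0)}{\Pr(1/2<x\le1)}\le4\sqrt d\,e^{3d/2}x_0^{d-1}.
$$

A small absolute constant $x_0$ makes this at most one for all $d\ge2$. Then $E[Y_l\mid b_{-l}]\ge x_0^2\rho^2/2$, and part 2 of Lemma 10 gives $\mathrm{Rad}+d\ge c\,p\rho^2$. When $p/(\mathrm{Rad}+d)$ is large, this forces $\rho=\rho_0$ and

$$
\rho^{-2}\ge c\,p/(\mathrm{Rad}+d). \tag{13}
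$$

*The mode.* For $|u|_q\ge\rho$ we have $P_l(u)\ge\psi(|u|_q)\ge d(|u|_q/\rho)^{q/2}$. Let $c_1=4^{-1/\min(q,1)}$, and define $t$ by $(c_1t/\rho)^{q/2}=2t^2$. Then $t$ is a constant multiple of $\rho^{-q/(4-q)}$, so it is large.

With $\lambda=2d\,t^2$ we have $\{P_l\le\lambda\}\subset\{u:|u|_q\le c_1t\}$. By (10), Lemma 12 applies to $G^{(t)}$ with $\phi=1/2$. It gives $\mathrm{Risk}\ge sd\,t^2/4$, and (13) completes the proof. ∎

### A.7 The Proof of Theorem 6

Consider one group, and put $Z=\|z\|$ and $d'=d+a$. Every iterate is a nonnegative multiple of $z$. Its norm evolves by the increasing map

$$
r\mapsto Z\,\frac{\beta+r^2}{\beta+r^2+d'}.
$$

Starting from $Z$, the norms decrease to the largest solution $r_\infty$ of

$$
r+\frac{d'r}{\beta+r^2}=Z. \tag{14}
$$

If $Z\ge2\sqrt{d'}$, the left side of (14) at $r=\sqrt{d'}$ is at most $Z$. Then $r_\infty\ge\sqrt{d'}$ and $Z-r_\infty\le\sqrt{d'}$. It follows that $Z-r_\infty\le2\sqrt{d'}$ for every $Z$, so each group has risk $O(d)$.

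For part 1, note that $c_*=1/I(4)$. Fix $\tau\in(0,1/2)$ so small that eventually $d\,I(4-4\tau)\ge L$. If $r^2\ge\beta/\tau$, the left side of (14) is at least $2\sqrt{d'/(1+\tau)}$. Therefore $Z^2\le4(1-\tau)d$ implies

$$
r_\infty^2<\beta/\tau=o(d\,e^{-L}).
$$

In a zero group, the event $Z^2>4(1-\tau)d$ contributes at most $4d\,e^{-L}$, by Lemma 9 and $r_\infty\le Z$. The total risk is thus $O(sd+pe^{-L})=O(sd)$.

For part 2, take $b^*=0$. Each group with $Z^2\ge4d'$ has squared error at least $d$. Since $d'/d\to1$, Lemma 9 and the continuity of $I$ give

$$
\mathrm{Risk}_{\rm EM}\ge gd\,e^{-d(I(4)+o(1))}=sd\,e^{L-d(1/c_*+o(1))}.
$$

The exponent eventually exceeds a positive multiple of $L$. ∎
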